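\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\dd}{{\bf d}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{A Short Convergence Proof for Majorization-Minimization\\
in Fused Lasso Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the convergence theorem of Yu, Won,
Lee, Lim and Yoon for their majorization-minimization (MM) algorithm for fused
lasso regression. The integral that verifies majorization also shows that each
iteration reduces the optimality gap of the perturbed problem by a fixed factor,
so no fixed-point or stationarity argument for the iterates is needed. A sign
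comparison then shows that the perturbed solutions tend to a single fused lasso
solution as the perturbation vanishes. The design matrix and the penalty graph
are arbitrary, and the solution need not be unique. An explicit error bound
comes with the proof.

\vskip0.5cm
\noindent{\bf keywords:} fused lasso regression; majorization-minimization;
iteratively reweighted least squares; global convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $\ell_1$ penalty on regression coefficients and on their differences favors
estimates that are both sparse and piecewise constant. Given a response
$\y\in\mathbb{R}^n$, a design matrix $\X\in\mathbb{R}^{n\times p}$ and a set $E$
of pairs of variables, fused lasso regression (FLR; \citealp{Tibshirani2005})
has the objective
\begin{equation}\label{eqn:obj}
f(\beta)=\frac12\|\y-\X\beta\|_2^2+\lambda_1\sum_{j=1}^p|\beta_j|
+\lambda_2\sum_{(j,k)\in E}|\beta_j-\beta_k|,
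\qquad \lambda_1,\lambda_2\ge0 .
\end{equation}

Building on \citet{HunterLi2005}, \citet{Yu2013} replace $f$ by a differentiable
perturbation $f_\eps$ and minimize it by a majorization-minimization (MM)
algorithm, with iterates $\hb_\eps^{(r)}$. Their main result, Theorem~1 of that
paper, asserts for $\lambda_1>0$ and any $\X$ and $E$ that
\begin{equation}\label{eqn:claim}
\lim_{\eps\downarrow0}\lim_{r\to\infty}\hb_\eps^{(r)}
\ \mbox{ is a minimizer of } f,
\qquad
\lim_{\eps\downarrow0}\lim_{r\to\infty}f_\eps\big(\hb_\eps^{(r)}\big)=\min f .
\end{equation}
We have written out the limit in $\eps$, which they specify just before the
theorem and in its proof. It cannot be omitted, as the example in
Section~\ref{sec:conv} shows.

We prove \eqref{eqn:claim} from one inequality for a single MM step and one lemma
on signs. This route has three benefits. First, once majorization has been
checked, convergence in $r$ costs only an identity satisfied by every quadratic
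function. We need no continuity of the update, no limit of majorizing functions,
and no Lipschitz constant or eigenvalue estimate. Second, the outer limit of the
iterates is shown to exist even if $f$ has many minimizers. In that case the
original argument establishes it only along subsequences. Finally, the proof
gives an error bound for every $r$ and $\eps$, and it covers $\lambda_1=0$
whenever the update is well defined, as in image denoising.

Section~\ref{sec:review} discusses earlier proofs and identifies the ideas we
borrow. Section~\ref{sec:mm} describes the algorithm and proves the theorem, and
Section~\ref{sec:concl} concludes. The two supporting computations are in
Appendix~\ref{sec:proofs}. No cited result is used in any proof.

\section{Review of the existing proofs}\label{sec:review}

Earlier work falls into two groups, according to which of the limits in
\eqref{eqn:claim} it addresses.

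\subsection{Fixed perturbation}

\paragraph{Stationarity of limit points} ~\\
\citet{Yu2013} prove that the MM update is continuous and then invoke the global
convergence theorem of \citet{Zangwill1969}. The shortest replacement known to us
is the argument of \citet[Theorem~1]{Razaviyayn2013}. It passes to the limit in
the majorizing functions along a subsequence, and finds that a limit point
minimizes its own majorizing function. A comparison of directional derivatives
then shows that the point is stationary. Besides majorization, one has to check
joint continuity and tangency, and no rate results.

\paragraph{Comparison along a segment} ~\\
Linear convergence of reweighted least squares methods goes back at least to
\citet{Voss1980}; see \citet{ChanMulet1999} for total variation. The closest
argument to our Proposition~\ref{prop:step} is that of
\citet[Proposition~7]{Chaudhury2013}, who works in the framework of Voss and
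Eckhardt. He evaluates the majorizing quadratic between the iterate and the
minimizer, at a point where its curvature cancels the majorization error. We use
the same device. In his analysis, convergence is first proved separately, and the
contraction factor is then bounded for large $r$ through the Hessian at the
limit. For the perturbation used here, an explicit factor is valid from the first
step, and both of those stages drop out. An infinitesimal form of that factor
appears in the local analysis of \citet[Section~3.5]{HunterLi2005}.

Global rates are also known in related settings.
\citet[Proposition~2.2]{Mairal2013}, following \citet{Nesterov2007}, compares
along a segment when the majorization error has a Lipschitz gradient.
\citet{Kuemmerle2021} do so for basis pursuit under a null space property. For
the $p$-Poisson problem, \citet[Theorem~4.1]{Diening2017} obtain a factor that
depends only on the relaxation parameters, by means of estimates for Orlicz
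functions.

\subsection{Vanishing perturbation}

\paragraph{Uniform approximation} ~\\
\citet[Corollary~3.2]{HunterLi2005} and \citet[Lemma~1]{Yu2013} deduce from
locally uniform convergence of the objectives that limit points of the perturbed
solutions are optimal. We keep this step, as the single line
\eqref{eqn:sandwich}. It does not exclude oscillation between different
minimizers.

\paragraph{Central paths} ~\\
The same difficulty arises for barrier methods. It is resolved there by
identifying the limit as an analytic center \citep{McLinden1980,Megiddo1989}, or
by real algebraic geometry \citep{Halicka2002}. From the first approach we take
the idea of pairing the optimality condition with a difference of two solutions.
An antisymmetry then spares us from identifying the limit. We also use, and
reprove, the familiar fact that two solutions have the same fit and no
conflicting signs; compare \citet{AliTibshirani2019}.

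\section{The MM algorithm and its convergence}\label{sec:mm}

\subsection{MM algorithm}

List the penalty terms of \eqref{eqn:obj} that have positive weight as
$w_i|\dd_i^T\beta|$, $i=1,\ldots,m$. Thus $\dd_i^T\beta$ is a coefficient or a
difference of two coefficients, and $w_i$ is $\lambda_1$ or $\lambda_2$. Put
$W=\sum_i w_i$. Our only assumption, in force throughout, is that
\begin{equation}\label{eqn:null}
\X v=0 \ \mbox{ and }\ \dd_1^Tv=\cdots=\dd_m^Tv=0 \quad\mbox{imply}\quad v=0 .
\end{equation}
This is automatic if $\lambda_1>0$, and also if $\X={\bf I}$.

The absolute value is replaced by
\[
\phi_\eps(t)=|t|-\eps\log\Big(1+\frac{|t|}{\eps}\Big)
=\int_0^{|t|}\frac{x}{x+\eps}\,dx,
\qquad \phi_\eps'(t)=\frac{t}{|t|+\eps}.
\]
In this notation, the perturbed objective of \citet{Yu2013} and its majorizing
function at $\alpha$ are
\begin{align*}
f_\eps(\beta)&=\frac12\|\y-\X\beta\|_2^2+\sum_i w_i\,\phi_\eps(\dd_i^T\beta),\\
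g_\eps(\beta\,|\,\alpha)&=\frac12\|\y-\X\beta\|_2^2
+\sum_i w_i\left\{\phi_\eps(\dd_i^T\alpha)
+\frac{(\dd_i^T\beta)^2-(\dd_i^T\alpha)^2}{2(|\dd_i^T\alpha|+\eps)}\right\}.
\end{align*}
We have $g_\eps(\alpha\,|\,\alpha)=f_\eps(\alpha)$, and
$g_\eps(\cdot\,|\,\alpha)$ is a quadratic with Hessian
\[
\Q=\X^T\X+\sum_i\frac{w_i\,\dd_i\dd_i^T}{|\dd_i^T\alpha|+\eps}.
\]
Condition \eqref{eqn:null} says exactly that $\Q$ is positive definite. Hence
$g_\eps(\cdot\,|\,\alpha)$ has the unique minimizer
$M_\eps(\alpha)=\Q^{-1}\X^T\y$. From any starting point
$\hb_\eps^{(0)}=\hb^{(0)}$, the algorithm sets
$\hb_\eps^{(r+1)}=M_\eps(\hb_\eps^{(r)})$.

The following inequality is all that we need to know about the update. Its
special case $\beta=\alpha$ is the usual descent property.

\begin{proposition}\label{prop:step}
Let $\eps,R>0$ and $\rho=R/(R+\eps)$. If $|\dd_i^T\alpha|\le R$ and
$|\dd_i^T\beta|\le R$ for all $i$, then
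\[
f_\eps\big(M_\eps(\alpha)\big)\le\rho f_\eps(\alpha)+(1-\rho)f_\eps(\beta).
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{sec:proofs:step}.
\end{proof}

\subsection{Convergence}\label{sec:conv}

By \eqref{eqn:null}, $\|\X v\|_2+\sum_iw_i|\dd_i^Tv|$ is a norm, so the sublevel
sets of $f$ are compact. Since $\log u\le u/2$, we have
$(|t|-\eps)/2\le\phi_\eps(t)\le|t|$, and therefore
\begin{equation}\label{eqn:compare}
0\le f_\eps\le f\le 2f_\eps+W\eps .
\end{equation}
Thus $f_\eps$ has compact sublevel sets too. It is strictly convex, because
$\phi_\eps'$ is strictly increasing and \eqref{eqn:null} holds. Let $\hb_\eps$ be
its unique minimizer.

The next lemma rules out oscillation. It is needed only when $f$ has more than
one minimizer.

\begin{lemma}\label{lemma:one}
At most one minimizer of $f$ is a limit point of $\hb_\eps$ as
$\eps\downarrow0$.
\end{lemma}
\begin{proof}
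Deferred to Appendix~\ref{sec:proofs:one}.
\end{proof}

We can now prove \eqref{eqn:claim}, including the existence of all its limits.

\begin{theorem}\label{thm:main}
Assume $\lambda_1>0$, or more generally \eqref{eqn:null}, and fix any
$\hb^{(0)}\in\mathbb{R}^p$.
\begin{itemize}
\item[(i)] For every $\eps>0$, $\hb_\eps^{(r)}\to\hb_\eps$ and
$f_\eps(\hb_\eps^{(r)})\downarrow f_\eps(\hb_\eps)$ as $r\to\infty$.
\item[(ii)] As $\eps\downarrow0$, $\hb_\eps$ converges to a minimizer of $f$, and
$f_\eps(\hb_\eps)\to\min f$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an arbitrary $\eps_0>0$ and let $0<\eps\le\eps_0$. By descent,
$f_\eps\le f(\hb^{(0)})$ at every iterate, and the same holds at $\hb_\eps$. By
\eqref{eqn:compare}, all these points lie in the compact set
$\{f\le2f(\hb^{(0)})+W\eps_0\}$, which does not depend on $\eps$. Let $R>0$ bound
every $|\dd_i^T\beta|$ on this set.

Applying Proposition~\ref{prop:step} $r$ times with $\beta=\hb_\eps$ gives
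\begin{equation}\label{eqn:rate}
0\le f_\eps\big(\hb_\eps^{(r)}\big)-f_\eps\big(\hb_\eps\big)
\le\Big(\frac{R}{R+\eps}\Big)^{r}f\big(\hb^{(0)}\big).
\end{equation}
So the bounded sequence of iterates has no limit point other than the unique
minimizer $\hb_\eps$. This proves (i).

On the same compact set, $f-f_\eps\le\eta_\eps:=W\eps\log(1+R/\eps)$. Together
with $\min f_\eps\le\min f$, this gives
\begin{equation}\label{eqn:sandwich}
\min f\le f\big(\hb_\eps\big)\le f_\eps\big(\hb_\eps\big)+\eta_\eps
\le\min f+\eta_\eps .
\end{equation}
As $\eps\downarrow0$ we have $\eta_\eps\to0$. Hence $f_\eps(\hb_\eps)\to\min f$,
and every limit point of the bounded family $\hb_\eps$ minimizes $f$. By
Lemma~\ref{lemma:one} there is only one limit point, which proves (ii).
\end{proof}

The same inequalities give, for all $r\ge0$ and $0<\eps\le\eps_0$,
\[
0\le f\big(\hb_\eps^{(r)}\big)-\min f
\le\Big(\frac{R}{R+\eps}\Big)^{r}f\big(\hb^{(0)}\big)
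+W\eps\log\Big(1+\frac R\eps\Big).
\]
In particular, the objective values also converge to $\min f$ when $\eps\to0$ and
$r\eps\to\infty$ simultaneously.

\paragraph{Example} ~\\
Take $\X=(1,-1)$, $\y=3$, $E=\{(1,2)\}$ and $\lambda_1=\lambda_2=1$. With
$u=\beta_1-\beta_2$ we have $f(\beta)\ge\frac12(3-u)^2+2|u|$, with equality
exactly when $\beta_1\beta_2\le0$. The right side is smallest at $u=1$, so the
minimizers of $f$ form the segment $\{(t,t-1):0\le t\le1\}$. Thus the situation
treated by Lemma~\ref{lemma:one} does occur. On this segment
$\partial f_\eps/\partial\beta_1=-2+\phi_\eps'(t)+\phi_\eps'(1)<0$. Hence
$\hb_\eps$ does not minimize $f$ for any $\eps>0$, and the outer limit in
\eqref{eqn:claim} is necessary.

\section{Conclusion}\label{sec:concl}

We have derived the convergence theorem of \citet{Yu2013} from two elementary
facts. The majorization error is at most a fixed fraction of the curvature of the
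majorizing quadratic, which gives convergence in $r$. Two distinct limit points
would force one sum to be both negative and positive, which gives convergence in
$\eps$. Neither fact depends on the form of the vectors $\dd_i$, so the proof
applies unchanged to any generalized lasso penalty satisfying \eqref{eqn:null}.
Like the original theorem, it concerns exact solution of the linear system at
each step.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:step}}\label{sec:proofs:step}

Write $g=g_\eps(\cdot\,|\,\alpha)$, $\|v\|_{\Q}^2=v^T\Q v$,
$s_i=|\dd_i^T\alpha|$ and $t_i=|\dd_i^T\beta|$. By the definitions,
\[
g(\beta)-f_\eps(\beta)
=\sum_iw_i\int_{s_i}^{t_i}\Big(\frac{x}{s_i+\eps}-\frac{x}{x+\eps}\Big)dx
=\sum_iw_i\int_{s_i}^{t_i}\frac{x}{x+\eps}\cdot\frac{x-s_i}{s_i+\eps}\,dx .
\]
Each integral is nonnegative, whichever of its endpoints is larger, so
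$g\ge f_\eps$ on all of $\mathbb{R}^p$. When $s_i,t_i\le R$, the factor
$x/(x+\eps)$ is at most $\rho$. Since $|t_i-s_i|\le|\dd_i^T(\beta-\alpha)|$, we
get
\[
g(\beta)-f_\eps(\beta)\le\frac\rho2\sum_iw_i\frac{(t_i-s_i)^2}{s_i+\eps}
\le\frac\rho2\|\beta-\alpha\|_{\Q}^2 .
\]
As $g$ is a quadratic with Hessian $\Q$ and minimizer $M_\eps(\alpha)$,
\begin{align*}
f_\eps\big(M_\eps(\alpha)\big)\le\min g
&\le g\big(\rho\alpha+(1-\rho)\beta\big)\\
&=\rho\,g(\alpha)+(1-\rho)\Big\{g(\beta)-\frac\rho2\|\beta-\alpha\|_{\Q}^2\Big\}\\
&\le\rho f_\eps(\alpha)+(1-\rho)f_\eps(\beta). \tag*{$\square$}
\end{align*}

\subsection{Proof of Lemma~\ref{lemma:one}}\label{sec:proofs:one}

Suppose that two minimizers $\alpha\ne\beta$ of $f$ are both limit points. Put
$a_i=\dd_i^T\alpha$, $b_i=\dd_i^T\beta$ and $c_i=|b_i|-|a_i|$. By minimality,
\[
0\ge f(\alpha)+f(\beta)-2f\Big(\frac{\alpha+\beta}2\Big)
=\frac14\|\X(\beta-\alpha)\|_2^2+\sum_iw_i\big(|a_i|+|b_i|-|a_i+b_i|\big),
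\]
so $\X\alpha=\X\beta$ and $a_ib_i\ge0$ for all $i$. Then $f(\alpha)=f(\beta)$
gives $\sum_iw_ic_i=0$, and the set $I=\{i:c_i\ne0\}=\{i:a_i\ne b_i\}$ is
nonempty by \eqref{eqn:null}.

Let $\eps\downarrow0$ along a sequence on which $\hb_\eps\to\alpha$, and write
$z_i=\dd_i^T\hb_\eps$. Eventually $z_ia_i\ge0$ for all $i$, and hence
$z_i(b_i-a_i)\le|z_i|c_i$. The derivative of $f_\eps$ at its minimizer $\hb_\eps$
in the direction $\beta-\alpha$ is zero. Using $\X(\beta-\alpha)=0$ and then
$\sum_iw_ic_i=0$, we obtain
\[
0=\sum_iw_i\frac{z_i(b_i-a_i)}{|z_i|+\eps}
\le\sum_iw_ic_i\Big(1-\frac{\eps}{|z_i|+\eps}\Big)
=-\eps\sum_{i\in I}\frac{w_ic_i}{|z_i|+\eps}.
\]
So the last sum is at most zero. Its $i$th denominator tends to $|a_i|$. It is
therefore eventually below the mean $(|a_i|+|b_i|)/2$ if $c_i>0$, and above that
mean if $c_i<0$. In both cases, replacing the denominator by the mean strictly
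lowers the term. Hence
\[
\sum_{i\in I}w_i\,\frac{|b_i|-|a_i|}{|b_i|+|a_i|}<0 .
\]
Exchanging $\alpha$ and $\beta$ shows that the same sum is positive, a
contradiction. \qed

\end{document}
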